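# The shortest experiments for bounded linear programs in data-driven linear quadratic control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear program (LP) that evaluates a feedback policy from data has one Bellman inequality per observed transition, and it is often unbounded. For noise-free linear quadratic problems with $n$ states and $m$ inputs, Falconi, Martinelli and Lygeros guarantee boundedness with $(n+m)(n+m+3)/2$ transitions, provided that the state can be reset at will. We determine how far this count can be lowered. With resets and a prescribed positive definite objective, the optimal worst-case count for deterministic adaptive experiments is exactly $2n+m-1$. Choosing the objective after seeing the data saves at most two samples. Without resets, $n\mu/2+O(n+m)$ steps suffice for a reachable system with controllability index $\mu$. For a prescribed objective, this is optimal in the worst case when $\mu$ divides $n$. Moreover, we construct single-input systems on which no trajectory shorter than $(n-1)(n-6)/2$ bounds the LP for any positive definite objective, although $n+1$ steps identify them.

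**Index Terms:** Approximate dynamic programming, data-driven control, experiment design, linear programming.

## I. Introduction

### A. Literature review

Keeping only a sample of the Bellman inequalities makes the LP approach to dynamic programming tractable [2], but the relaxed program may have infinite value. Lu, Mehta, Meyn and Neu [3] give a covariance condition for boundedness along a sufficiently long trajectory. Falconi, Martinelli and Lygeros [1] characterize boundedness of the policy evaluation LP by a conic condition. For linear quadratic problems they propose two experiments, one that selects the objective from the data and one that starts from a prescribed objective. Both use $(n+m)(n+m+3)/2$ samples. Recent work [4] extends the selection of the objective to the LP for the optimal $Q$-function, for nonlinear systems with polynomial features. These works do not determine how many samples are necessary.

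The analogous question for identification is settled. Van Waarde [5] identifies a reachable system in $n+m$ steps of one trajectory, and [6] finds the shortest experiment for input-output data. Once the model is determined, further Bellman inequalities can be synthesized offline [7]. We study the program of [1], in which every constraint is an observed transition.

### B. Motivations

The experiments of [1] place the state at computed points, which requires resets. This raises two questions. Is their quadratic sample count necessary? And what changes when the data must come from one trajectory?

For identification, resets do not change the count. For boundedness, they change its order. Take $n=100$ and $m=1$. Identification needs 101 samples, and the experiments of [1] use 5252. We show that the optimal worst-case count is 200 with resets, and lies between 4653 and 5252 without them.

### C. Outline and Contributions

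Section II recalls the boundedness criterion. Section III treats experiments with resets, and Section IV treats single trajectories. Table I collects the results. Section IV also shows that, for fixed $m$, quadratic trajectory length is needed for every system and almost every prescribed objective.

| Experiment | Prescribed objective | Objective chosen from the data |
|---|---|---|
| Resets, deterministic rule | exactly $2n+m-1$ | between $2n+m-3$ and $2n+m-1$ |
| One trajectory, reachable systems | $n^2/2+O(n+m)$ | $n^2/2+O(n+m)$ |
| One trajectory, index $\mu$ dividing $n$ | $n\mu/2+O(n+m)$ | at most $n\mu/2+O(n+m)$ |

*Table I: Optimal worst-case number of samples.*

The lower bound with resets uses a resisting oracle, as in the complexity theory of linear equations [8], followed by pole placement. Its rank count is related to the Frisch problem [9]. The trajectory lower bound adapts Budan–Fourier sign counting, a classical tool in Birkhoff and spline interpolation [10], [11]. The new step is an induction that handles samples of widely different magnitudes.

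### D. Notation

We write $d=n+m$, $|\cdot|$ for the Euclidean norm or the cardinality of a set, and $e_j$ for the standard basis vectors. Linear functionals are row vectors. The forward difference is $\Delta s(t)=s(t+1)-s(t)$. Intervals of times consist of integers.

## II. Background on the Data-Driven Linear Program

Consider the system $x^+=Ax+Bu$ with unconstrained states and inputs, a fixed nonnegative quadratic stage cost, and a discount factor $\gamma\in(0,1]$. A known policy $u=Kx$ is to be evaluated.

**Assumption 1.** The policy is proper: all eigenvalues of $\sqrt\gamma(A+BK)$ lie in the open unit disc.

A sample consists of a pair $z_i=(x_i,u_i)$, its successor $x_i^+$ and its cost $l_i$. Given $N$ samples and an objective $C\succ0$, the LP in the symmetric matrix $Q$ is

$$
\sup_Q\ \operatorname{tr}(QC)\quad\text{s.t.}\quad z_i^\top Qz_i\le l_i+\gamma\begin{bmatrix}x_i^+\\Kx_i^+\end{bmatrix}^\top Q\begin{bmatrix}x_i^+\\Kx_i^+\end{bmatrix},\quad i=1,\dots,N. \tag{1}
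$$

If (1) is bounded, the true $Q$-function of the policy is a maximizer [1]. Like the guarantees for the two experiments of [1], our results concern boundedness. Uniqueness of the maximizer is a stronger property and requires $N\ge d(d+1)/2$.

Replacing $u$ by $u-Kx$ is a known change of coordinates. It preserves positive definiteness of the objective, reachability and the controllability indices. We therefore take $K=0$ from now on, so that $A$ is the closed-loop matrix.

Put $F=[A\ \ B]$, and define $P\succ0$ and $X$ by

$$
P=C+\gamma\begin{bmatrix}X&0\\0&0\end{bmatrix},\qquad X=FPF^\top=FCF^\top+\gamma AXA^\top . \tag{2}
$$

These equations have a unique solution by Assumption 1.

**Proposition 1.** Problem (1) is bounded if and only if

$$
P=\sum_{i=1}^N\lambda_iz_iz_i^\top\quad\text{for some }\lambda_i\ge0. \tag{3}
$$

In that case $X=\sum_i\lambda_ix_i^+(x_i^+)^\top$.

*Proof.* Let $\mathcal L(Z)=Z-\gamma\operatorname{diag}(FZF^\top,0)$. By LP duality [1, Corollary 2], (1) is bounded exactly when $C=\sum_i\lambda_i\mathcal L(z_iz_i^\top)$ with $\lambda_i\ge0$. The map $\mathcal L$ is invertible, and $\mathcal L(P)=C$. ∎

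## III. Experiments with Resets

An experiment with resets chooses each $z_i\in\mathbb R^d$ as a function of the earlier observations, without knowing $(A,B)$.

### A. An experiment of linear length

Block Cholesky factorization gives

$$
C=\sum_{j=1}^m c_jc_j^\top+\operatorname{diag}(C',0),
$$

where $C'\succ0$ and the input parts of the $c_j$ are linearly independent. These $m$ vectors do not depend on the system.

**Algorithm 1.**

1. Sample at $c_1,\dots,c_m$ and at $(e_1,0),\dots,(e_n,0)$. These vectors form a basis, so they determine $F$.
2. Compute $X$ from (2). Set $M=C'+\gamma X$ and $\lambda=1/(M^{-1})_{11}$.
3. Factor $M-\lambda e_1e_1^\top=\sum_{j=1}^{n-1}v_jv_j^\top$, and sample at the points $(v_j,0)$.

**Theorem 1.** For every $C\succ0$ and every system satisfying Assumption 1, Algorithm 1 makes (1) bounded with $2n+m-1$ samples.

*Proof.* The vector $\sqrt\lambda M^{-1/2}e_1$ has unit norm, so $M-\lambda e_1e_1^\top$ is positive semidefinite of rank $n-1$. Since $P=\sum_jc_jc_j^\top+\operatorname{diag}(M,0)$, condition (3) holds. ∎

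### B. Optimality

Algorithm 1 uses only two batches. Further adaptivity does not help.

**Theorem 2.** Consider a deterministic experiment with resets that takes at most $N$ samples.

1. If, for some fixed $C\succ0$, it makes (1) bounded for every system satisfying Assumption 1, then $N\ge2n+m-1$.
2. If, for every such system, it makes (1) bounded for at least one $C\succ0$, then $N\ge n+m+2\lfloor n/2\rfloor-2\ge2n+m-3$.

*Proof.* We construct the system while answering the queries. Identify $\mathbb R^n$ with $\mathbb R^n\times\{0\}$, and put
$$S_i=\operatorname{span}(z_1,\dots,z_i),\qquad U_i=S_i\cap\mathbb R^n.$$
The first $i$ answers determine $F$ on $S_i$, and hence $A$ on $U_i$. Let $\tau$ be the first index with $U_\tau=\mathbb R^n$.

If the experiment stops before $\tau$, we append queries to complete the construction. The actual samples then fail to span $\mathbb R^d$, so (3) fails. We may thus assume that the experiment reaches $\tau$.

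*Answers before $\tau$.* If $z_i\in S_{i-1}$, the answer is forced. Otherwise we choose $x_i^+\ne0$ so that $A$ has no eigenvector in the complexification of $U_i$.

This restricts the choice only when $U_i=U_{i-1}\oplus\mathbb R\hat x$, and in that case the answer sets $A\hat x$ freely. A new eigenvector would give
$$A\hat x=\zeta\hat x-(A-\zeta I)v$$
for some $\zeta\in\mathbb C$ and some $v$ in the complexification of $U_{i-1}$. The right side is a polynomial function of $\dim U_i<n$ complex parameters. Its values lie in an algebraic hypersurface, which cannot contain $\mathbb R^n$. A generic answer therefore works.

*The answer at $\tau$.* Write $U_{\tau-1}=\ker c$, and write $z_\tau=s+\hat x$ with $s\in S_{\tau-1}$, $\hat x\in\mathbb R^n$ and $c\hat x\neq0$. The matrices consistent with the earlier answers are $A=A_0+bc$, with $b\in\mathbb R^n$ arbitrary.

The pair $(c,A_0)$ is observable by the Hautus test. Hence $b$ can assign any real monic characteristic polynomial of degree $n$, and $b$ depends continuously on that polynomial. Every such $A$ has one-dimensional eigenspaces. We complete $F$ by setting it to zero on a fixed complement of $S_\tau$.

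The row vector $w(\zeta)=c\operatorname{adj}(\zeta I-A)$ does not depend on $b$. It satisfies $w(\zeta)A=\zeta w(\zeta)$ at every eigenvalue $\zeta$. For $x\ne0$, observability makes $w(\zeta)x$ a nonzero polynomial of degree at most $n-1$, whose coefficient of $\zeta^{n-1}$ is $cx$. At an eigenvalue we also have

$$
w(\zeta)x_\tau^+=w(\zeta)Fs+\zeta w(\zeta)\hat x ,
$$

and the right side is a polynomial of degree $n$ that does not depend on $b$.

Let $\mathcal I=\{i<\tau:x_i^+\ne0\}\cup\{\tau\}$. All but finitely many $\zeta$ are therefore *admissible*: whenever $\zeta$ is assigned as an eigenvalue, $w(\zeta)x_i^+\ne0$ for all $i\in\mathcal I$.

*Rank count.* Suppose that the poles can be placed, subject to Assumption 1, with the following property. There is a $g$-dimensional space $G$ of real row vectors such that every representation (3), whatever the later samples, satisfies

$$
\gamma fXf^\top\ge\sum_{i\in\mathcal I}\lambda_i(fx_i)^2\qquad\text{for all }f\in G. \tag{4}
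$$

Let $R=P-\sum_{i\in\mathcal I}\lambda_iz_iz_i^\top$. A functional $f'$ that annihilates $S_\tau$ has zero state part. For $h=(f,0)+f'$ with $f\in G$, equations (2) and (4) give $hRh^\top\ge hCh^\top$. Hence
$$\operatorname{rank}R\ge g+d-\dim S_\tau.$$

On the other hand, (3) gives $\operatorname{rank}R\le N-|\mathcal I|$. Every query up to time $\tau$ that enlarges the span belongs to $\mathcal I$, so $|\mathcal I|\ge\dim S_\tau$. Consequently

$$
N\ge d+g. \tag{5}
$$

*Part 1.* Fix an admissible $\zeta_0\in(0,1)$. Assign the characteristic polynomial $(\zeta-\zeta_0)(\zeta-\rho/\sqrt\gamma)^{n-1}$, and let $\rho\uparrow1$. Then $F$ converges. Denote the limit of $A$ by $A_*$.

For $w=w(\zeta_0)$, the quantity
$$wXw^\top=\frac{wFCF^\top w^\top}{1-\gamma\zeta_0^2}$$
stays bounded. Since $\lambda_i(wx_i^+)^2\le wXw^\top$, the weights $\lambda_i$ with $i\in\mathcal I$ stay bounded too.

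Let $G$ be the generalized left eigenspace of $A_*$ for $1/\sqrt\gamma$. It has dimension $n-1$. If $C\succeq\varepsilon I$ with $\varepsilon>0$, then (2) gives
$$X\succeq\varepsilon\sum_{t\ge1}\gamma^tA^t(A^t)^\top.$$
For nonzero $f\in G$, the vector $f(\sqrt\gamma A_*)^t$ is a nonzero polynomial in $t$, so $\sum_t\gamma^t|fA_*^t|^2=\infty$. The partial sums are increasing and continuous in $(f,A)$. By compactness, $fXf^\top\to\infty$ uniformly on the unit sphere of $G$.

Thus (4) holds with $g=n-1$ for $\rho$ close to 1, and (5) proves Part 1. Appendix I establishes (4) with $g=2\lfloor n/2\rfloor-2$ for all $C$ simultaneously, which proves Part 2. ∎

## IV. Experiments along a Single Trajectory

A trajectory of length $N$ provides the samples $z_t=(x_t,u_t)$, $0\le t<N$, with successors $x_{t+1}=Ax_t+Bu_t$.

Let $\mathcal R_k=\operatorname{im}[B\ \ AB\ \cdots\ A^{k-1}B]$, with $\mathcal R_0=\{0\}$. For a reachable pair, the controllability indices $\kappa_1,\dots,\kappa_m\ge0$ are defined by $\dim\mathcal R_k=\sum_i\min(\kappa_i,k)$. They sum to $n$, and the largest is the controllability index $\mu$.

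### A. An experiment without resets

We use the following result [5, Theorem 1]. For a reachable system and any initial state, the inputs can be chosen online, without the model, so that $z_0,\dots,z_{d-1}$ are linearly independent.

After these steps $P$ is known. Equip $\mathbb R^d$ with the inner product $\langle v,v'\rangle=v^\top P^{-1}v'$. Any orthogonal basis satisfies
$$P=\sum_j\frac{v_jv_j^\top}{\langle v_j,v_j\rangle}.$$
It thus suffices to steer the trajectory through such a basis.

From any state, the $\tau$-th next sample can be placed anywhere in a known translate of $E_\tau=\mathcal R_{\tau-1}\times\mathbb R^m$. Refine these spaces to a chain $V_0\subset\dots\subset V_d$ with $\dim V_j=j$. Let $\tau_j$ be the least $\tau\ge1$ with $V_j\subseteq E_\tau$.

**Algorithm 2.**

1. Identify the system in $d$ steps and compute $P$. Set $W=\mathbb R^d$.
2. For $j=1,\dots,d$:
   - Choose a nonzero $e\in W\cap V_j$.
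   - In $\tau_j$ steps, reach a sample $v_j\in W$ with $\langle v_j,e\rangle\ne0$.
   - Replace $W$ by $W\cap v_j^\perp$.

**Theorem 3.** For every reachable system satisfying Assumption 1, every initial state and every $C\succ0$, Algorithm 2 makes (1) bounded with

$$
N=2(n+m)+\sum_{i=1}^m\frac{\kappa_i(\kappa_i+1)}2\ \le\ \frac{n(\mu+1)}2+2(n+m).
$$

*Proof.* We show by induction that $W\oplus V_{j-1}=\mathbb R^d$ before stage $j$. This holds for $j=1$.

If it holds at stage $j$, then $W\cap V_j=\mathbb Re$, and every translate of $V_j$ meets $W$ in a line parallel to $e$. All points of that line except one satisfy $\langle v,e\rangle\neq0$, so the stage can be carried out. The new $W$ has dimension $d-j$ and meets $V_j$ only at zero. This completes the induction.

The $v_j$ form an orthogonal basis, which gives (3). Finally,

$$
\sum_j\tau_j=d+\sum_{k\ge0}(n-\dim\mathcal R_k)=d+\sum_i\frac{\kappa_i(\kappa_i+1)}2.\qquad∎
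$$

For $m=1$ this length is $(n+1)(n+4)/2$, exactly the number of samples that [1] uses with resets.

### B. Lower bounds

A parameter count already shows that, for fixed $m$, quadratic length is typical.

**Proposition 2.** Fix a system satisfying Assumption 1. For Lebesgue-almost every $C\succ0$, every trajectory that makes (1) bounded has
$$N\ge \frac{n(n-1)}{2(m+1)}.$$

*Proof.* By (2) and (3), the state block of $C$ equals $\sum_t\lambda_t(x_tx_t^\top-\gamma x_{t+1}x_{t+1}^\top)$. This is a polynomial function of the initial state, the inputs and the weights, which together have $n+(m+1)N$ coordinates. Its range has measure zero if that number is less than $n(n+1)/2$. ∎

This count does not match Theorem 3, and it says nothing when $C$ is chosen after the data. The following example addresses both points.

Let $n=p\mu$ with $1\le p\le m$. Let $D$ be the $\mu\times\mu$ matrix with ones on the superdiagonal and zeros elsewhere. Consider

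$$
A=\frac{\rho}{\sqrt\gamma}\,(I+aD)\otimes I_p,\qquad B=e_\mu\otimes[\,I_p\ \ 0\,],\qquad 0<\rho<1,\quad a>0. \tag{6}
$$

This system consists of $p$ identical chains. It satisfies Assumption 1 and is reachable with controllability index $\mu$.

**Theorem 4.** In each of the two cases below, every trajectory of (6) that makes (1) bounded has length

$$
N\ \ge\ \frac{n(\mu+1)}2-3n-\mu+3. \tag{7}
$$

1. The objective $C\succ0$ and $\rho\in(0,1)$ are fixed, and $a$ is sufficiently small.
2. There is one chain ($p=1$), and $\rho$ is sufficiently close to 1. In this case the bound is $N\ge(n-1)(n-6)/2$, and it holds simultaneously for all $a>0$ and all $C\succ0$.

The theorem covers all trajectories. Knowing the model, randomizing or choosing the initial state therefore cannot help. The bounds in Theorems 3 and 4 differ by less than $6n+2m$.

The idea of the proof is that a state of (6) encodes $\mu$ consecutive terms of a sequence. Condition (3) forces many of these windows to be close to polynomials of low degree, and counting sign changes limits how tightly such windows can be packed. Appendix II develops the counting argument, and Appendix III proves the theorem.

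## V. Conclusions

With resets, the quadratic sample count of [1] can be reduced to $2n+m-1$. For deterministic experiments with a prescribed objective, it cannot be reduced further. On one trajectory of a single-input system, the count of [1] remains achievable and is optimal to leading order in the worst case.

The thresholds on $a$ and $\rho$ in Theorem 4 come from compactness and are not explicit. We also leave open the sharp constant for several chains when the objective is chosen from the data, and the effect of allowing a small failure probability in Theorem 2.

## Appendix I. Proof of Theorem 2, Part 2

Let $k=\lfloor n/2\rfloor$. Since (3) always requires $N\ge d$, we may assume $k\ge2$.

Choose $\theta\in(0,\pi)$ such that $e^{\mathrm i\theta}/\sqrt\gamma$ is admissible. Assign the eigenvalue $\zeta=\rho e^{\mathrm i\theta}/\sqrt\gamma$ and its conjugate, each with multiplicity $k$. If $n$ is odd, also assign $1/2$. Let $\rho\uparrow1$. All estimates below are uniform in $C$ and in the representation (3).

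The matrix $A$ is invertible, so $X\succ0$. On complex row vectors put $\|f\|^2=fXf^*$. By (2), $\sqrt\gamma A$ is a contraction in this norm.

Let $V$ be the generalized left eigenspace for $\zeta$, let $\Pi$ be its spectral projector, and put $E=A-\zeta I$. The projector is a polynomial in $A$ with bounded degree and bounded coefficients, so $\|f\Pi\|=O(\|f\|)$.

In an orthonormal Schur basis of $V$, the contraction $\sqrt\gamma A$ has diagonal entries of modulus $\rho$. Its other entries therefore have modulus at most $\sqrt{1-\rho^2}$. Hence
$$\|fE\|\le\delta\|f\|\quad\text{for } f\in V,\qquad\text{where }\delta\to0.$$

Let $h\in V$ minimize $\|h\|$ subject to $|h|=1$, and call the minimum $\sigma$. Then $\sigma|hE|\le\|hE\|\le\delta\sigma$, so $|hE|\le\delta$. Every limit point of $h$ is thus a unit multiple of the normalized eigenvector $w(e^{\mathrm i\theta}/\sqrt\gamma)$. By admissibility,

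$$
\lambda_i\le\frac{\sigma^2}{|hx_i^+|^2}=O(\sigma^2)\qquad\text{for }i\in\mathcal I .
$$

For every real $f$ we also have

$$
\sigma|f\Pi E|\le\|f\Pi E\|\le\delta\|f\Pi\|=O(\delta\|f\|).
$$

The limit of $\Pi E$ has complex rank $k-1$, because the eigenvalue has a single Jordan block. Every $v\in V$ equals $(v+\bar v)\Pi$, also in the limit. So the limit of $\Pi E$ has real rank $2k-2$ on real row vectors.

Let $G$ be a fixed real complement of its kernel. Then $fXf^\top/\sigma^2\to\infty$ uniformly on the unit sphere of $G$. This proves (4) with $g=2k-2$ for $\rho$ close to 1. ∎

## Appendix II. Sign Changes in Difference Tables

The difference table of a real sequence $f=(f(0),\dots,f(L))$ has rows $\Delta^kf$ for $0\le k\le L$. Assume that no entry is zero, and let $Z(f)$ be the number of sign changes of $f$. A *dip* is a pair $(k,t)$, with $t$ interior to row $k$, such that

$$
\Delta^kf(t)\,\Delta^{k+1}f(t-1)<0<\Delta^kf(t)\,\Delta^{k+1}f(t).
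$$

Set $a_k=1$ if the first entries of rows $k$ and $k+1$ have equal signs. Set $b_k=1$ if their last entries have opposite signs. Both are zero otherwise. The next lemma is a discrete form of the Budan–Fourier identity.

**Lemma 1.** The number of dips satisfies

$$
2\operatorname{dip}(f)=L-Z(f)-\sum_{k=0}^{L-1}(a_k+b_k). \tag{8}
$$

*Proof.* Let $\alpha_t$ be the indicator of $f(t)\Delta f(t)>0$, and let $\beta_t$ be the indicator of $f(t)\Delta f(t-1)>0$.

The indicator of a sign change of $f$ between $t$ and $t+1$ is $\beta_{t+1}-\alpha_t$. The indicator of a sign change of $\Delta f$ between $t-1$ and $t$ is $|\alpha_t-\beta_t|$. This equals $\beta_t-\alpha_t$, plus 2 if $(0,t)$ is a dip. Summing over $t$ gives

$$
Z(\Delta f)=Z(f)-1+a_0+b_0+2\,\#\{\text{dips in row }0\}.
$$

Apply this identity to rows $0,\dots,L-1$ and add, using $Z(\Delta^Lf)=0$. ∎

From now on, sequences and scales depend on a suppressed index tending to infinity, while intervals and times are fixed. We pass to subsequences freely.

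Let $g$ be a real sequence on an interval $T$. A *piece of degree $j$* is an interval $J\subseteq T$ with $|J|>j$ for which there are a scale $\sigma>0$ and a fixed nonzero polynomial $\pi$ of degree $j$ such that:

- $g/\sigma\to\pi$ on $J$;
- $|g/\sigma-\pi|$ stays bounded away from zero at the points of $T$ adjacent to $J$.

An interval with more than $j$ points and the first property extends, along a subsequence, to a piece.

Suppose that two pieces share more than $\max(j,j')$ points. Neither polynomial vanishes identically on the overlap. Comparing the maxima of $|g|/\sigma$ and $|g|/\sigma'$ there shows that $\sigma/\sigma'$ has a finite positive limit. The polynomials are then proportional, and the second property forces $J=J'$. We call this the *overlap property*.

**Lemma 2.** Distinct pieces $J_1,\dots,J_r$ of degrees $j_1,\dots,j_r$ satisfy

$$
\sum_{i=1}^r\bigl(|J_i|-j_i-2\bigr)\le|T|-1 .
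$$

*Proof.* Perturb $g$ by an amount negligible compared with all $r$ scales. At each end, append one entry that is much larger than all the scales and opposite in sign to its neighbor. These choices can be made so that the difference table has no zero entry. Each $J_i$ remains a piece and now has two adjacent points.

The extended sequence has $|T|+2$ entries and at least two sign changes. By (8), it has at most $(|T|-1)/2$ dips.

Fix a piece $J$ of degree $j$, and put $\ell=|J|-j\geq1$. Enlarge $J$ by its two adjacent points, and let $f$ be the $j$-th difference of $g/\sigma$ on this enlarged interval. Then $f$ has $\ell+2$ entries. The inner $\ell$ of them converge to the same nonzero constant. We bound the terms of (8) for $f$.

- Only the first and last pairs of entries of $f$ can change sign. A change in the first pair forces $a_0=0$, and a change in the last pair forces $b_0=0$. Hence $Z(f)+a_0+b_0\le2$.
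- Let $\epsilon_-$ and $\epsilon_+$ be the values of $g/\sigma-\pi$ at the left and right adjacent points. For $1\le k\le\ell$, row $k$ begins with $(-1)^{j+k}\epsilon_-+o(1)$ and ends with $\epsilon_++o(1)$. Hence $a_k=b_k=0$ for $1\le k<\ell$.
- Row $\ell$ has two entries $v,v'$. The inequalities $v(v'-v)>0$ and $v'(v'-v)<0$ are incompatible, so $a_\ell+b_\ell\le1$.

It follows that $2\operatorname{dip}(f)\ge(\ell+1)-3=|J|-j-2$.

Each of these dips is a dip $(k,t)$ of the extended sequence with $k\ge j$ and $\{t,\dots,t+k\}\subseteq J$. By the overlap property, distinct pieces contribute disjoint sets of dips. Summing over the pieces proves the lemma. ∎

## Appendix III. Proof of Theorem 4

We first turn linear independence of windows into a bound on length.

For $0\le k<\mu$, let $q_k$ be a real monic polynomial of degree $k$, and let $h_k>0$. Both depend on the suppressed index. For a sequence $s:T\to\mathbb R^p$ and a window $\{t,\dots,t+\mu-1\}\subseteq T$, define

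$$
y_s(t)=\bigl(q_k(\Delta)s(t)/h_k\bigr)_{k=0}^{\mu-1}\in(\mathbb R^p)^\mu .
$$

We assume that

$$
q_k(\zeta)\to\zeta^k,\qquad h_{k+1}/h_k\to0,\qquad |y_\pi(t')-y_\pi(t)|\le o(1)\,|y_\pi(t)|. \tag{9}
$$

The first convergence is coefficientwise. The last condition is required for fixed $t,t'$, uniformly over polynomial sequences $\pi$ of degree less than $\mu$.

For a subspace $Y\subseteq(\mathbb R^p)^\mu$, let $r_k(Y)$ be the dimension of its projection onto blocks $0,\dots,k$. Put

$$
\omega(Y)=\sum_{k=0}^{\mu-1}r_k(Y),\qquad \operatorname{lev}(Y)=\min\{k:r_k(Y)>0\}\quad\text{for }Y\ne0.
$$

Note that $\omega(Y+Y')\le\omega(Y)+\omega(Y')$.

**Lemma 3.** Assume (9). Let $H$ be a set of times whose windows lie in $T$. Suppose that $y_s(t)/\alpha_t\to\eta_t$ for each $t\in H$, with scales $\alpha_t>0$. If $Y=\operatorname{span}\{\eta_t:t\in H\}$ is nonzero, then

$$
|T|\ge\omega(Y)+\operatorname{lev}(Y)-3|H|+2 .
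$$

*Proof.* We use strong induction on $|H|$. When $|H|=1$, the argument below does not invoke the induction hypothesis.

*Step 1: remove the window of smallest scale.* Along a subsequence, choose $t_0\in H$ so that $\alpha_{t_0}/\alpha_t\to\beta_t\in[0,1]$ for all $t\in H$. Let $\pi$ be the polynomial of degree less than $\mu$ that agrees with $s$ on the window at $t_0$. Then $s'=s-\pi$ vanishes on that window. By (9),

$$
y_{s'}(t)/\alpha_t\to\eta'_t:=\eta_t-\beta_t\eta_{t_0}.
$$

Let $H'=\{t\in H:\eta_t'\ne0\}$, which excludes $t_0$, and let $Y'$ be the span of the $\eta_t'$. Since $Y\subseteq Y'+\mathbb R\eta_{t_0}$, we have $r_k(Y)\le r_k(Y')+1$. Also $r_k(Y)=0$ for $k<\operatorname{lev}(Y)$. Therefore

$$
\omega(Y)+\operatorname{lev}(Y)\le\omega(Y')+\mu. \tag{10}
$$

*Step 2: the other windows are nearly polynomial.* For $t\in H'$, let $k_t$ be the index of the first nonzero block of $\eta'_t$. Choose a fixed functional $c$ on $\mathbb R^p$ that vanishes on none of these finitely many blocks, and put $g=cs'$.

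Fix $t\in H'$, and let $\sigma_t=\max_{k\le k_t}|\Delta^kg(t)|$. The quantity $q_{k_t}(\Delta)g(t)$ is $O(\sigma_t)$, and its ratio to $\alpha_th_{k_t}$ has a nonzero limit. Hence $\sigma_t>0$ eventually, and $\alpha_th_{k_t}=O(\sigma_t)$. For $k_t<k<\mu$ we obtain

$$
q_k(\Delta)g(t)=O(\alpha_th_k)=o(\sigma_t).
$$

The lower coefficients of $q_k$ tend to zero, so induction on $k$ gives $\Delta^kg(t)=o(\sigma_t)$ for these $k$. By Newton's interpolation formula, along a subsequence $g/\sigma_t$ converges on the window at $t$ to a nonzero polynomial of degree at most $k_t$.

*Step 3: group the windows into pieces.* Add to $g$ a positive constant $\varepsilon$ that is negligible compared with every $\sigma_t$. The window at each $t\in H'$ lies in a piece of $g+\varepsilon$ with scale $\sigma_t$ and degree at most $k_t$. Let $J_1,\dots,J_r$ be the distinct pieces obtained, with degrees $j_1,\dots,j_r$.

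These pieces partition $H'$ into nonempty sets $H_1,\dots,H_r$. With $Y_i=\operatorname{span}\{\eta'_t:t\in H_i\}$, we have $j_i\le\operatorname{lev}(Y_i)$. Apply the induction hypothesis to the vector sequence $s'$ restricted to $J_i$, with the times $H_i$. It gives

$$
|J_i|-j_i-2\ge\omega(Y_i)-3|H_i|. \tag{11}
$$

The window at $t_0$ lies in a piece $J_0$ of degree 0 and scale $\varepsilon$. By the overlap property, $J_0$ differs from all the other pieces, because its scale is negligible compared with theirs.

*Step 4: pack the pieces.* Apply Lemma 2 to $J_0,\dots,J_r$. Using $|J_0|\ge\mu$, then (11), subadditivity of $\omega$ and (10), we get

$$
\begin{aligned}
|T|-1&\ge\mu-2+\sum_{i=1}^r\bigl(\omega(Y_i)-3|H_i|\bigr)\\
&\ge\mu-2+\omega(Y')-3(|H|-1)\\
&\ge\omega(Y)+\operatorname{lev}(Y)-3|H|+1 .\qquad∎
\end{aligned}
$$

**Proof of Theorem 4.** Suppose that the statement fails. Then there is a sequence of instances with bounded LP and a common length $N$ that violates (7). Along it, $a\to0$ in Case 1, and $\rho\to1$ in Case 2. In Case 2, both $a$ and $C$ may vary. Put $E=aD$.

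*Choice of a norm.* We claim that there are $\mu\times\mu$ matrices $X_0\succ0$ and a constant $c_0>0$ such that

$$
c_0\,X_0\otimes I_p\preceq X\preceq c_0^{-1}X_0\otimes I_p,\qquad \|fE\|\le\delta\|f\|,\qquad\delta\to0, \tag{12}
$$

where $\|f\|^2=fX_0f^*$ on row vectors.

In Case 1, take $X_0=I$ and $\delta=a$. By (2), $X$ converges to $F_*CF_*^\top/(1-\rho^2)$, where $F_*=[\rho\gamma^{-1/2}I\ \ B]$. This limit is positive definite.

In Case 2, take $X_0=X$, which is positive definite because $A$ is invertible. By (2), $I+E$ has norm at most $1/\rho$. In an orthonormal Schur basis it is triangular with unit diagonal. So each row of the matrix of $E$ has squared length at most $\rho^{-2}-1$, and $\delta=\sqrt{\mu(\rho^{-2}-1)}$ works.

*From the trajectory to a sequence.* Put $\xi_t=(\sqrt\gamma/\rho)^tx_t$ and $\phi_k=e_1^\top E^k=a^ke_{k+1}^\top$. The input enters only the last block, so

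$$
(\phi_k\otimes I_p)(\xi_{t+1}-\xi_t)=(\phi_{k+1}\otimes I_p)\xi_t\qquad\text{for }k<\mu-1 .
$$

Hence there is a sequence $s$ on $T=\{1,\dots,N+\mu-1\}$ such that
$$\Delta^ks(t)=(\phi_k\otimes I_p)\xi_t\qquad\text{for }1\le t\le N,\ 0\le k<\mu.$$
Indeed, these differences define each window, and the preceding identity makes consecutive windows agree on their overlap.

*Verification of (9).* Apply Gram–Schmidt to $\phi_0,\dots,\phi_{\mu-1}$ in the inner product given by $X_0$. This is the Arnoldi process. It produces orthogonal vectors $\phi_0q_k(E)$, with $q_k$ real and monic of degree $k$. Let $h_k$ be their norms. Their minimality among monic polynomials gives
$$h_{k+1}\le\|\phi_0q_k(E)E\|\le\delta h_k.$$

If $q_k(\zeta)=(\zeta-\zeta_0)q(\zeta)$, then $f=\phi_0q(E)$ is nonzero and orthogonal to $f(E-\zeta_0I)$. Thus $|\zeta_0|\le\delta$. All roots of $q_k$ tend to zero, so $q_k(\zeta)\to\zeta^k$.

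Let $\Psi$ have the rows $\phi_0q_k(E)/h_k$. Then

$$
\Psi X_0\Psi^\top=I,\qquad y_s(t)=(\Psi\otimes I_p)\xi_t,
$$

and $\Psi E\Psi^{-1}$ has Euclidean operator norm at most $\delta$. A polynomial sequence $\pi$ of degree less than $\mu$ satisfies
$$y_\pi(t+1)=\bigl((I+\Psi E\Psi^{-1})\otimes I_p\bigr)y_\pi(t).$$
This gives the last condition in (9).

*Conclusion.* By Proposition 1, $X=\sum_{t=1}^N\nu_t^2\xi_t\xi_t^\top$ for some $\nu_t\ge0$. By (12),

$$
c_0I\preceq\sum_{t=1}^N\nu_t^2\,y_s(t)y_s(t)^\top\preceq c_0^{-1}I .
$$

Along a subsequence the vectors $\nu_ty_s(t)$ converge, and their limits span $\mathbb R^n$. Choose a set $H$ of $n$ times whose limits form a basis. For these times $\nu_t>0$ eventually, and we set $\alpha_t=1/\nu_t$.

Now $Y=\mathbb R^n$, so $\operatorname{lev}(Y)=0$ and $\omega(Y)=\sum_{k=0}^{\mu-1}p(k+1)=n(\mu+1)/2$. Lemma 3 yields

$$
N+\mu-1\ge\frac{n(\mu+1)}2-3n+2 .
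$$

This is (7), a contradiction. ∎

## References

[1] L. Falconi, A. Martinelli and J. Lygeros, "Data-driven optimal control via linear programming: boundedness guarantees," *IEEE Trans. Automatic Control*, vol. 70, no. 3, pp. 1683–1697, 2025. Numbering follows arXiv:2310.19563, October 2023.

[2] D. P. de Farias and B. Van Roy, "On constraint sampling in the linear programming approach to approximate dynamic programming," *Mathematics of Operations Research*, vol. 29, no. 3, pp. 462–478, 2004.

[3] F. Lu, P. G. Mehta, S. P. Meyn and G. Neu, "Convex analytic theory for convex Q-learning," *IEEE Conf. Decision and Control*, pp. 4065–4071, 2022.

[4] A. Martinelli, L. Pezzetti, N. Schmid, F. Dörfler and J. Lygeros, "Bounded linear programs for data-driven optimal control via moment-matching," arXiv:2608.24709, 2026.

[5] H. J. van Waarde, "Beyond persistent excitation: online experiment design for data-driven modeling and control," *IEEE Control Systems Letters*, vol. 6, 2022. arXiv:2102.11193.

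[6] M. K. Camlibel, H. J. van Waarde and P. Rapisarda, "The shortest experiment for linear system identification," arXiv:2407.12509, 2024.

[7] A. Martinelli, M. Gargiani and J. Lygeros, "On the synthesis of Bellman inequalities for data-driven optimal control," *IEEE Conf. Decision and Control*, pp. 4352–4357, 2021.

[8] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *Journal of Complexity*, vol. 8, 1992.

[9] L. Ning, T. T. Georgiou, A. Tannenbaum and S. P. Boyd, "Linear models based on noisy data and the Frisch scheme," *SIAM Review*, vol. 57, no. 2, 2015.

[10] K. Atkinson and A. Sharma, "A partial characterization of poised Hermite–Birkhoff interpolation problems," *SIAM J. Numerical Analysis*, vol. 6, pp. 230–235, 1969.

[11] T. N. T. Goodman and S. L. Lee, "The Budan–Fourier theorem and Hermite–Birkhoff spline interpolation," *Trans. American Mathematical Society*, vol. 271, pp. 451–467, 1982.
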